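\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hb}{\overline H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\DB}{\nabla^B}
\newcommand{\Hm}{H_{min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}

\title{A short proof of well-posedness for stationary HJB equations\\ under partial smoothing}
\author{Claude}
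\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bolli and Gozzi solved, for large discount factors, the stationary Hamilton-Jacobi-Bellman (HJB) equation of a controlled Ornstein-Uhlenbeck process with an unbounded control operator. They assume a lifted partial smoothing condition, a bounded control set, and bounded costs that depend on the state through its projected free trajectory. We give a short, self-contained proof of their theorem under the same assumptions. The analysis on the space of trajectories is replaced by one $\sigma$-algebra on the state space and one scalar Gaussian estimate. That estimate also yields an elementary maximum principle, so the proof covers every positive discount factor, a range which Bolli and Fuchs reached through maximal monotone operators. The verification theorem follows from the one-dimensional It\^o formula.
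\end{abstract}

\tableofcontents

\section{Introduction}

We consider the HJB equation
\begin{equation}\label{eq:hjb}
\lambda v=\mathcal A v+\ell_0+\Hm(\DB v)
\end{equation}
of a discounted control problem in infinite dimensions. Here $\mathcal A$ is an Ornstein-Uhlenbeck operator and $\DB$ is the gradient along the range of the control operator $B$. In boundary control and in delay problems, the transition semigroup does not regularize arbitrary bounded functions well enough for the usual theory of mild solutions \cite[Chapter 4]{FGS}, \cite{FG17}.

Gozzi and Masiero \cite{GM17,GM21} observed that it is enough to regularize special functions in the directions of $B$. In \cite{GM23} they included state dependent costs, over a finite horizon, by lifting the semigroup to a space of trajectories. On this basis Bolli and Gozzi \cite[Theorem 4.6 and Lemma 4.8]{BG} proved that, for large $\lambda$, equation \eqref{eq:hjb} has a unique mild solution among lifted functions. Bolli and Fuchs \cite{BF} then treated all $\lambda>0$, for concave Lipschitz Hamiltonians, with the theory of maximal monotone operators.

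\medskip

Our purpose is to give a simpler proof of the Bolli-Gozzi theorem (Theorem \ref{th:main} below). The assumptions are theirs and are listed in Section \ref{sec:setting}. In particular, the control set and the costs are bounded, $\ell_0$ is a lifted function, and the solution is continuous when $\ell_0$ is. There are three simplifications.
\begin{itemize}
\item \emph{No function or measure is lifted.} The earlier proofs rest on a differentiation formula for Gaussian measures on the trajectory space, imported from \cite{GM23}. They also need a lifted representative of each function that is constructed; see \cite[Section 3]{BF}. We note that the lifted functions are exactly the bounded functions measurable for one $\sigma$-algebra, generated by linear functionals. Completeness is then automatic, and invariance under the resolvent is Fubini's theorem.
\item \emph{One estimate does the analytic work.} Inequality \eqref{eq:taylor} comes from the first two moments of a lognormal variable. It gives Fr\'echet differentiability along $B$ and justifies differentiation of the resolvent. Being uniform in the state, it also gives a maximum principle in a few lines (Lemma \ref{lem:max}). This removes the restriction on $\lambda$, using neither concavity of $\Hm$ nor continuity of $\ell_0$.
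\item \emph{Verification needs no regularization.} The proof in \cite[Section 5]{BG} approximates the solution by classical ones and regularizes the state, under an additional analyticity or domain condition. We check a Duhamel formula on the functions $e^{i\varphi}$, with $\varphi$ linear, and this suffices.
\end{itemize}

\medskip

Several ingredients are borrowed. The class of functions and the gradient bound are due to Gozzi and Masiero \cite{GM23}, and our derivation of the bound is the classical Fourier proof of the Cameron-Martin formula. The contraction for large $\lambda$ is in substance that of \cite{BG,FG17}, written with the source term as unknown, as in \cite{DFPR}. Lowering $\lambda$ by a nonlinear resolvent identity is standard once a comparison estimate is available; see \cite[Section 4.6.2.2]{FGS} and \cite{BF}. Trading a first order term for a difference quotient, which is then absorbed in the resolvent, goes back to Da Prato's work on linear drift perturbations; see \cite{Manca} and its references. We apply this device directly to the difference of two solutions, so no approximating equation is solved. Finally, Federico and Gozzi \cite{FG18} showed that mild solutions suffice for verification, through a Dynkin formula based on $\pi$-semigroups. Lemma \ref{lem:duhamel} is a short substitute for that formula in our setting, using exponential test functions as in \cite{DZ02}. We do not discuss the second order regularity result \cite[Proposition 4.11]{BG}.

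\medskip

The material is arranged in this way.
\begin{itemize}
\item Section \ref{sec:setting} states the control problem and the assumptions.
\item Section \ref{sec:smoothing} proves the smoothing estimate.
\item Section \ref{sec:hjb} completes the proof of the main theorem.
\item Section \ref{sec:verification} proves the verification theorem and, for Lipschitz data and large $\lambda$, constructs an optimal feedback.
\item Section \ref{sec:example} illustrates the method on a boundary control problem.
\end{itemize}

\section{Abstract Setting of the Control Problem}\label{sec:setting}

Let $H,K,\Xi$ be real separable Hilbert spaces. Let $\Hb$ be a real separable Banach space in which $H$ is continuously and densely embedded. Let $W$ be a cylindrical Wiener process in $\Xi$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with its augmented filtration. The three hypotheses below are in force in Sections \ref{sec:smoothing}--\ref{sec:verification}.

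\begin{hypothesis}\label{hp:data}
$A$ generates a $C_0$-semigroup $e^{tA}$ on $H$, which extends to a $C_0$-semigroup $S(t)$ on $\Hb$. Moreover $B\in\cL(K,\Hb)$, $G\in\cL(\Xi,H)$, and $Q_t=\int_0^te^{sA}GG^*e^{sA^*}ds$ has finite trace for $t>0$. The set $U\subseteq K$ is nonempty, closed and bounded.
\end{hypothesis}

We fix a progressively measurable version of $W_A(t)=\int_0^te^{(t-r)A}G\,dW(r)$, a centered Gaussian process in $H$ with covariance $Q_t$ at time $t$ \cite[Chapter 5]{DZ14}. Let $\cU$ be the set of progressively measurable $U$-valued processes. For $x\in\Hb$ and $u\in\cU$, the uncontrolled and the controlled state are
\begin{equation}\label{eq:state}
Z_t^x=S(t)x+W_A(t),\qquad X(t)=Z^x_t+\int_0^tS(t-r)Bu(r)\,dr .
\end{equation}

\begin{hypothesis}\label{hp:smooth}
An operator $P\in\cL(H)$ is given, with the following properties.
\begin{itemize}
\item[(i)] For $t>0$, $Pe^{tA}$ extends to $\Pi_t\in\cL(\Hb,H)$, and $\|\Pi_t\|\le Ce^{\omega_0t}t^{-\eta}$ for some $C>0$, $\omega_0\in\R$, $\eta\in[0,1/2)$. Thus, for a fixed $\rho>\omega_0\vee0$, the formula $(\Upsilon x)(t)=\Pi_tx$ defines a bounded operator from $\Hb$ to $L^2_\rho=L^2((0,\infty),e^{-2\rho t}dt;H)$.
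\item[(ii)] There are $\kappa_0>0$, $\gamma\in(0,1)$ and operators $\Lambda(t)\in\cL(K,L^2_\rho)$ such that, for $t>0$,
\[
\Upsilon S(t)B=(\Upsilon Q_t\Upsilon^*)^{1/2}\Lambda(t),\qquad \|\Lambda(t)\|\le\kappa(t):=\kappa_0(t^{-\gamma}\vee1).
\]
Here $\Upsilon^*$ is the adjoint of the restriction of $\Upsilon$ to $H$.
\end{itemize}
\end{hypothesis}

By density $\Pi_sS(t)=\Pi_{s+t}$, so each path $\Upsilon x$ is continuous on $(0,\infty)$. Give the set of these paths the topology of locally uniform convergence. We write $\cS$ for the class of functions $x\mapsto\hat f(\Upsilon x)$ with $\hat f$ real, bounded and Borel, and $\cS(K)$ for its $K$-valued analogue. These are the classes $\cS^P_\infty(\Hb)$ and $\cS^P_\infty(\Hb;K)$ of \cite{BG}.

\begin{hypothesis}\label{hp:cost}
$\ell_0\in\cS$, and $\ell_1:U\to\R$ is bounded and Borel.
\end{hypothesis}

For $\lambda>0$ the cost and the value function are
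\[
J(x;u)=\E\int_0^\infty e^{-\lambda s}\big[\ell_0(X(s))+\ell_1(u(s))\big]ds,\qquad V(x)=\inf_{u\in\cU}J(x;u).
\]
We put $H_{CV}(p;u)=\ip pu+\ell_1(u)$ and $\Hm(p)=\inf_{u\in U}H_{CV}(p;u)$. The function $\Hm$ is Lipschitz on $K$ with constant $L:=\sup_{u\in U}|u|$.

\begin{remark}
The condition $\ell_0\in\cS$ is not displayed in \cite[Theorem 4.6]{BG}, but it is used there to define the fixed point map \cite[Remark 4.5]{BG}. It cannot be dropped, and neither can continuity of $\ell_0$ if one wants a continuous solution. Indeed, take $H=\Hb=\R$, $A=B=G=0$, and $P=0$ or $P=I$. Then Hypotheses \ref{hp:data} and \ref{hp:smooth} hold, and \eqref{eq:hjb} reads $\lambda v=\ell_0+\Hm(0)$.
\end{remark}

\section{Partial Smoothing on the State Space}\label{sec:smoothing}

\subsection{Lifted functions as measurable functions}

Let $\cE$ be the linear space of continuous functionals $\varphi(x)=\ip z{\Upsilon x}_{L^2_\rho}$, $z\in L^2_\rho$. Let $\cG$ be the $\sigma$-algebra that they generate on $\Hb$. The next lemma is the only use we make of Hypothesis \ref{hp:smooth}.

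\begin{lemma}\label{lem:functionals}
\begin{itemize}
\item[(i)] If $\varphi\in\cE$ and $t\ge0$, then $\varphi\circ S(t)\in\cE$.
\item[(ii)] $|\varphi(S(t)Bk)|\le\kappa(t)\,|k|\,\|\varphi(W_A(t))\|_{L^2(\Omega)}$ for $\varphi\in\cE$, $k\in K$, $t>0$.
\item[(iii)] $\cS$ and $\cS(K)$ consist of all bounded $\cG$-measurable functions with values in $\R$ and $K$, respectively. In particular they are complete in the supremum norm.
\end{itemize}
\end{lemma}

\begin{proof}
(i) $\Upsilon S(t)$ is $\Upsilon$ followed by the left shift by $t$, which is bounded on $L^2_\rho$.

(ii) We have $\|\varphi(W_A(t))\|_{L^2(\Omega)}=|(\Upsilon Q_t\Upsilon^*)^{1/2}z|$. Apply Hypothesis \ref{hp:smooth}(ii) and the Cauchy-Schwarz inequality.

(iii) Evaluations generate the Borel sets of $C((0,\infty);H)$. By the Doob-Dynkin lemma, the claim therefore holds for the $\sigma$-algebra $\cG'$ generated by the maps $x\mapsto\ip{\Pi_sx}h$, $s>0$, $h\in H$. Each of these maps is the pointwise limit of its averages over $[s,s+1/n]$, which lie in $\cE$. Conversely, each $\varphi\in\cE$ is $\cG'$-measurable by Fubini's theorem. Hence $\cG'=\cG$.
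\end{proof}

We will use twice the following standard fact.
\begin{itemize}
\item[(F)] A finite signed measure on $\cG$ is determined by the integrals of the functions $e^{i\varphi}$, $\varphi\in\cE$.
\end{itemize}
Indeed, since $\cE$ is linear, Fourier uniqueness in $\R^n$ determines the measure on cylinder sets, and these form an algebra generating $\cG$.

For $f\in\cS$ and $\lambda>0$ let
\[
P_tf(x)=\E f(Z^x_t),\qquad R_\lambda f(x)=\int_0^\infty e^{-\lambda t}P_tf(x)\,dt .
\]
For $\varphi\in\cE$, the function $\varphi(S(t)x)$ is continuous in $t$ and, by (i), $\cG$-measurable in $x$. Hence $Z_t^x$ is jointly measurable in $t$, $x$ and the sample point, when both copies of $\Hb$ carry $\cG$. By Fubini's theorem $P_tf(x)$ is jointly measurable, and $P_t$ and $R_\lambda$ map $\cS$ into $\cS$. The semigroup law gives the resolvent identity $R_\lambda=R_\mu+(\mu-\lambda)R_\mu R_\lambda$. Consequently, for $v,g\in\cS$ and $\lambda,\mu>0$,
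\begin{equation}\label{eq:resolvent}
v=R_\lambda g\quad\Longleftrightarrow\quad v=R_\mu\big(g+(\mu-\lambda)v\big).
\end{equation}
(The implication from right to left is the other one with $\lambda$ and $\mu$ exchanged.)

\subsection{The smoothing estimate}

A function $v:\Hb\to\R$ is \emph{$B$-differentiable} if, for each $x$, there is $\DB v(x)\in K$ such that $v(x+Bk)=v(x)+\ip{\DB v(x)}k+o(|k|)$ as $|k|\to0$. Translations are $\cG$-measurable and $K$ is separable. Taking limits of difference quotients, we see that $\DB v$ is $\cG$-measurable whenever $v$ is, and that joint measurability in a parameter is inherited too. We set
\[
c_\lambda=\int_0^\infty e^{-\lambda t}\kappa(t)\,dt,\qquad
\varepsilon_\lambda(r)=3\int_0^\infty e^{-\lambda t}\kappa(t)\min\{1,r\kappa(t)\}\,dt .
\]
By dominated convergence, $c_\lambda\downarrow0$ as $\lambda\uparrow\infty$, and $\varepsilon_\lambda(r)\downarrow0$ as $r\downarrow0$.

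\begin{proposition}\label{prop:smooth}
Let $g\in\cS$ and $t,\lambda>0$. Then $P_tg$ and $v=R_\lambda g$ are $B$-differentiable, and
\begin{equation}\label{eq:bounds}
\|\DB P_tg\|_\infty\le\kappa(t)\|g\|_\infty,\qquad
\DB v(x)=\int_0^\infty e^{-\lambda t}\DB P_tg(x)\,dt,\qquad
\|\DB v\|_\infty\le c_\lambda\|g\|_\infty .
\end{equation}
For all $x\in\Hb$ and $k\in K$,
\begin{equation}\label{eq:taylor}
|v(x+Bk)-v(x)-\ip{\DB v(x)}k|\le|k|\,\varepsilon_\lambda(|k|)\,\|g\|_\infty .
\end{equation}
If $g$ is continuous, or uniformly continuous, then so are $v$ and $\DB v$.
\end{proposition}

\begin{proof}
The closure of $\{\varphi(W_A(t)):\varphi\in\cE\}$ in $L^2(\Omega)$ is a linear space of centered Gaussian variables. By Lemma \ref{lem:functionals}(ii) and the Riesz theorem, it contains a unique $\xi=\xi_t(k)$ such that
\[
\E[\xi\,\varphi(W_A(t))]=\varphi(S(t)Bk)\qquad\text{for all }\varphi\in\cE .
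\]
This variable is linear in $k$, and $\sigma:=\|\xi\|_{L^2(\Omega)}\le\kappa(t)|k|$. We claim that
\begin{equation}\label{eq:shift}
P_tg(x+Bk)=\E\big[g(Z^x_t)\,e^{\xi-\sigma^2/2}\big].
\end{equation}
For $g=e^{i\varphi}$ both sides equal $\exp\big(i\varphi(S(t)x)+i\varphi(S(t)Bk)-\frac12\E[\varphi(W_A(t))^2]\big)$, so the claim follows from (F).

Let $\zeta=e^{\xi-\sigma^2/2}-1-\xi$. If $\sigma\le1$, then $\E\zeta^2=e^{\sigma^2}-1-\sigma^2\le\sigma^4$. If $\sigma\ge1$, then $\E|\zeta|\le2+\sigma\le3\sigma$. In both cases $\E|\zeta|\le3\sigma\min\{1,\sigma\}$, and \eqref{eq:shift} gives
\begin{equation}\label{eq:taylor-t}
\big|P_tg(x+Bk)-P_tg(x)-\E[g(Z_t^x)\xi_t(k)]\big|\le3|k|\kappa(t)\min\{1,|k|\kappa(t)\}\|g\|_\infty .
\end{equation}
Thus $P_tg$ is $B$-differentiable, with
\begin{equation}\label{eq:gradient}
\ip{\DB P_tg(x)}k=\E[g(Z^x_t)\,\xi_t(k)],
\end{equation}
and the first bound in \eqref{eq:bounds} holds. Integrating \eqref{eq:taylor-t} against $e^{-\lambda t}dt$ gives \eqref{eq:taylor} and the rest of \eqref{eq:bounds}.

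Finally, \eqref{eq:gradient} implies
\begin{equation}\label{eq:modulus}
|\DB v(x)-\DB v(y)|\le\int_0^\infty e^{-\lambda t}\kappa(t)\,\|g(Z^x_t)-g(Z^y_t)\|_{L^2(\Omega)}\,dt ,
\end{equation}
and $|v(x)-v(y)|$ obeys the same bound without the factor $\kappa(t)$. Since $Z^x_t-Z^y_t=S(t)(x-y)$, the last assertion follows by dominated convergence.
\end{proof}

\section{Solution of the HJB Equation}\label{sec:hjb}

\subsection{Mild solutions and the main theorem}

\begin{definition}
A \emph{mild solution in $\cS$} of \eqref{eq:hjb} is a $B$-differentiable function $v\in\cS$, with $\DB v$ bounded, such that
\[
v=R_\lambda\big(\ell_0+\Hm(\DB v)\big).
\]
\end{definition}

The result of \cite{BG} is phrased in terms of the map on $\cS\times\cS(K)$ given by
\[
F[v,w]=\Big(R_\lambda g,\ \int_0^\infty e^{-\lambda t}\DB P_tg\,dt\Big),\qquad g=\ell_0+\Hm(w).
\]
By \eqref{eq:bounds}, its second component is the $B$-gradient of the first. So the fixed points of $F$ are exactly the pairs $(v,\DB v)$ with $v$ a mild solution in $\cS$.

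\begin{theorem}\label{th:main}
Assume Hypotheses \ref{hp:data}, \ref{hp:smooth} and \ref{hp:cost}, and let $\lambda>0$. Then \eqref{eq:hjb} has a unique mild solution $v$ in $\cS$, and $(v,\DB v)$ is the unique fixed point of $F$ in $\cS\times\cS(K)$. If $\ell_0$ is continuous, then $v$ and $\DB v$ are continuous, that is, $v\in C^{1,B}_b(\Hb)$. If $\ell_0$ is uniformly continuous, so are $v$ and $\DB v$.
\end{theorem}

\begin{proof}[Proof when $Lc_\lambda<1$]
By \eqref{eq:bounds}, the map
\begin{equation}\label{eq:T}
Tg=\ell_0+\Hm(\DB R_\lambda g)
\end{equation}
is a contraction of $\cS$ with constant $Lc_\lambda$. The mild solutions in $\cS$ are exactly the functions $R_\lambda g$ with $g=Tg$, so there is one and only one. If $\ell_0$ is (uniformly) continuous, then $T$ preserves the closed subspace of (uniformly) continuous functions in $\cS$, by Proposition \ref{prop:smooth}. The fixed point lies in this subspace, and the same proposition gives the regularity of $v$ and $\DB v$.
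\end{proof}

Since $c_\lambda\downarrow0$, the theorem of Bolli and Gozzi is now proved, with any $\lambda_0$ such that $Lc_{\lambda_0}<1$ as threshold.

\subsection{Arbitrary discount factors}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $\lambda>0$, $c\in\R$, $g\in\cS$ and $z=R_\lambda g$. If $g\le c+L|\DB z|$ on $\Hb$, then $z\le c/\lambda$.
\end{lemma}

\begin{proof}
Let $m=\sup z$ and $a>0$. Given $x$, choose $k$ with $|k|\le L/a$ and $a\ip{\DB z(x)}k=L|\DB z(x)|$. By \eqref{eq:taylor},
\[
az(x)+L|\DB z(x)|\le az(x+Bk)+\delta_a\le am+\delta_a,\qquad \delta_a:=L\,\varepsilon_\lambda(L/a)\|g\|_\infty .
\]
Hence $g+az\le c+am+\delta_a$ everywhere, and \eqref{eq:resolvent} yields
\[
z=R_{\lambda+a}(g+az)\le\frac{c+am+\delta_a}{\lambda+a}.
\]
Taking the supremum we get $\lambda m\le c+\delta_a$, and $\delta_a\to0$ as $a\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main} for every $\lambda>0$]
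Let $v_1,v_2$ be mild solutions in $\cS$ for the same discount $\lambda$ and for state costs $f_1,f_2\in\cS$. Then $z=v_1-v_2$ equals $R_\lambda g$, where
\[
g=f_1-f_2+\Hm(\DB v_1)-\Hm(\DB v_2)\le\|f_1-f_2\|_\infty+L|\DB z| .
\]
By Lemma \ref{lem:max} and symmetry,
\begin{equation}\label{eq:comparison}
\|v_1-v_2\|_\infty\le\lambda^{-1}\|f_1-f_2\|_\infty .
\end{equation}

Now fix $\mu>\lambda$ with $Lc_\mu<1$. For $f\in\cS$ let $N(f)$ be the mild solution with discount $\mu$ and state cost $f$, given by the case already proved. By \eqref{eq:resolvent}, a function $v\in\cS$ is a mild solution with discount $\lambda$ and state cost $\ell_0$ if and only if
\[
v=N\big(\ell_0+(\mu-\lambda)v\big).
\]
By \eqref{eq:comparison}, applied with discount $\mu$, the right side is a contraction of $\cS$ with constant $1-\lambda/\mu$. This proves existence and uniqueness. If $\ell_0$ is (uniformly) continuous, this contraction preserves the (uniformly) continuous functions, so $v$ is one of them. The case already proved, applied to the cost $\ell_0+(\mu-\lambda)v$, gives the same property for $\DB v$.
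\end{proof}

\begin{remark}\label{rem:general}
Only the Lipschitz property of $\Hm$ was used, so Theorem \ref{th:main} holds for any Lipschitz Hamiltonian on $K$. Also, $P$ and $\Upsilon$ played no role after Lemma \ref{lem:functionals}. Here and in the next section, Hypothesis \ref{hp:smooth} may thus be replaced by the existence of a linear space $\cE\subseteq\Hb'$ with properties (i) and (ii) of that lemma. Property (iii) then serves as the definition of $\cS$.
\end{remark}

\section{Verification and Optimal Feedback Controls}\label{sec:verification}

\subsection{The verification theorem}

\begin{lemma}\label{lem:duhamel}
Let $g\in\cS$, $x\in\Hb$, $u\in\cU$, and let $X$ be given by \eqref{eq:state}. For $t>0$,
\begin{equation}\label{eq:duhamel}
\E g(X(t))=P_tg(x)+\E\int_0^t\ip{\DB P_{t-s}g(X(s))}{u(s)}\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The integrand is bounded by $L\kappa(t-s)\|g\|_\infty$, which is integrable in $s$. By \eqref{eq:gradient} and dominated convergence, both sides are linear in $g$ and continuous along bounded, pointwise convergent sequences. They are therefore integrals of $g$ against finite signed measures on $\cG$. We extend them linearly to complex functions. By (F), it suffices to take $g=e^{i\varphi}$ with $\varphi\in\cE$.

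Let $b(r)\in\Xi$ represent the functional $\varphi\circ S(r)G$. For $s\in[0,t]$ define
\begin{align*}
Y(s)&=\varphi(S(t)x)+\int_0^s\varphi(S(t-r)Bu(r))\,dr+\int_0^s\ip{b(t-r)}{dW(r)},\\
\Phi(s)&=\exp\Big(iY(s)-\frac12\int_0^{t-s}|b(r)|^2dr\Big).
\end{align*}
By \eqref{eq:state}, $Y(s)=\varphi(S(t-s)X(s))$ almost surely. Since $P_\tau g(y)=\exp\big(i\varphi(S(\tau)y)-\frac12\int_0^\tau|b(r)|^2dr\big)$, it follows that
\[
\Phi(s)=P_{t-s}g(X(s)),\qquad i\Phi(s)\,\varphi(S(t-s)Bu(s))=\ip{\DB P_{t-s}g(X(s))}{u(s)} .
\]
Apply It\^o's formula to the real process $Y$. The second order term cancels the time derivative, leaving $d\Phi=i\Phi\,dY$. The stochastic integral has mean zero, because $|\Phi|\le1$ and $b$ is bounded on $[0,t]$. Taking expectations gives \eqref{eq:duhamel}.
\end{proof}

\begin{theorem}\label{th:verification}
Assume Hypotheses \ref{hp:data}, \ref{hp:smooth} and \ref{hp:cost}. Let $\lambda>0$ and let $v$ be the mild solution in $\cS$. For all $x\in\Hb$ and $u\in\cU$,
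\begin{equation}\label{eq:fundamental}
J(x;u)=v(x)+\E\int_0^\infty e^{-\lambda s}\Big[H_{CV}\big(\DB v(X(s));u(s)\big)-\Hm\big(\DB v(X(s))\big)\Big]ds .
\end{equation}
Hence $v\le V$. Moreover $J(x;u)=v(x)$ if and only if
\begin{equation}\label{eq:argmin}
u(s)\in\operatorname*{arg\,min}_{a\in U}H_{CV}\big(\DB v(X(s));a\big)\qquad ds\otimes\mathbb P\text{-a.e.},
\end{equation}
and in that case $u$ is optimal at $x$ and $v(x)=V(x)$.
\end{theorem}

\begin{proof}
Take $g=\ell_0+\Hm(\DB v)$, so that $v=R_\lambda g$, and integrate \eqref{eq:duhamel} against $e^{-\lambda t}dt$. By Fubini's theorem and \eqref{eq:bounds},
\[
\E\int_0^\infty e^{-\lambda s}g(X(s))\,ds=v(x)+\E\int_0^\infty e^{-\lambda s}\ip{\DB v(X(s))}{u(s)}\,ds .
\]
Adding $\E\int_0^\infty e^{-\lambda s}[\ell_1(u(s))-\Hm(\DB v(X(s)))]\,ds$ to both sides gives \eqref{eq:fundamental}. The other claims follow because the integrand in \eqref{eq:fundamental} is nonnegative.
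\end{proof}

\subsection{Synthesis of an optimal feedback}

Let $\psi:\Hb\to U$ be a Borel map such that $\psi(y)$ minimizes $H_{CV}(\DB v(y);\cdot)$ for each $y$. Suppose that the closed loop equation
\begin{equation}\label{eq:closed}
X(t)=Z^x_t+\int_0^tS(t-r)B\psi(X(r))\,dr
\end{equation}
has a progressively measurable solution. Then $u=\psi(X)$ is optimal by Theorem \ref{th:verification}, for any $\lambda>0$. To solve \eqref{eq:closed} we assume, as in \cite{BG}, Lipschitz data and a large discount. Fix $M\ge1$ and $\omega\ge0$ with $\|S(t)\|\le Me^{\omega t}$.

\begin{theorem}
Assume Hypotheses \ref{hp:data}, \ref{hp:smooth} and \ref{hp:cost}. Suppose that $\ell_0$ is Lipschitz on $\Hb$, and that there is a Lipschitz map $\hat u:K\to U$ with $H_{CV}(p;\hat u(p))=\Hm(p)$ for all $p$. Let $\lambda>\omega$ be so large that $\theta:=LMc_{\lambda-\omega}<1$, and put $\psi=\hat u\circ\DB v$. Then, for each $x\in\Hb$, equation \eqref{eq:closed} has a unique solution $X$, the control $\psi(X)$ is optimal, and $v(x)=V(x)$. If $\hat u(p)$ is the only minimizer for each $p$, the optimal control is unique up to $ds\otimes\mathbb P$-null sets.
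\end{theorem}

\begin{proof}
By \eqref{eq:modulus}, $\Lip(\DB R_\lambda g)\le Mc_{\lambda-\omega}\Lip(g)$. The map $T$ in \eqref{eq:T} therefore preserves the nonempty closed set $\{g\in\cS:\Lip(g)\le\Lip(\ell_0)/(1-\theta)\}$. It is a contraction because $Lc_\lambda\le\theta$, so its fixed point lies in this set. Thus $\DB v$ is Lipschitz, and $\psi$ is bounded and Lipschitz.

Picard iteration for the continuous process $X-Z^x$, carried out path by path, now gives a unique solution of \eqref{eq:closed}, and it preserves progressive measurability. By Theorem \ref{th:verification}, $\psi(X)$ is optimal and $v(x)=V(x)$. Every optimal control then satisfies \eqref{eq:argmin}. If minimizers are unique, its state solves \eqref{eq:closed}, so the control equals $\psi(X)$ almost everywhere.
\end{proof}

\section{Example: Heat Equation with Boundary Control}\label{sec:example}

Remark \ref{rem:general} allows one to check the assumptions without introducing trajectories. Let $A$ be the Dirichlet Laplacian on a bounded smooth domain $\mathcal O$, and let $H=L^2(\mathcal O)$, $K=L^2(\partial\mathcal O)$. Let $(e_n)$ be an orthonormal basis with $Ae_n=-\alpha_ne_n$ and $0<\alpha_1\le\alpha_2\le\cdots$. As in \cite[Section 7]{BG}, Dirichlet boundary control is described by an operator $B\in\cL(K,\Hb)$, where $\Hb$ is the dual of $D((-A)^{3/4+\epsilon})$ for a small $\epsilon>0$. Take $G=(-A)^{-\beta}$, with $\beta\ge0$ and $\sum_n\alpha_n^{-1-2\beta}<\infty$.

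Let $\cE$ be the span of $e_1,\dots,e_m$, viewed as functionals on $\Hb$. It is invariant, since $e_n\circ S(t)=e^{-\alpha_nt}e_n$. For $\varphi=\sum_{n\le m}a_ne_n$ we have
\[
|\varphi(S(t)Bk)|^2\le C_m|k|^2\sum_{n\le m}a_n^2e^{-2\alpha_nt},\qquad
\E[\varphi(W_A(t))^2]\ge t\,\alpha_m^{-2\beta}\sum_{n\le m}a_n^2e^{-2\alpha_nt},
\]
where $C_m=\sum_{n\le m}\|e_n\circ B\|^2$. So property (ii) of Lemma \ref{lem:functionals} holds with $\gamma=1/2$. With $U$ and $\ell_1$ as in Section \ref{sec:setting}, Theorems \ref{th:main} and \ref{th:verification} apply for every $\lambda>0$ and every state cost that is a bounded Borel function of finitely many Fourier coefficients.

\begin{thebibliography}{99}

\bibitem{BF} G. Bolli, F. Fuchs, \emph{Projected evolutionary lifting and well-posedness of stationary Hamilton-Jacobi-Bellman equations in infinite dimensions}, arXiv:2605.05028 (2026).

\bibitem{BG} G. Bolli, F. Gozzi, \emph{Lifting and partial smoothing for stationary HJB equations and related control problems in infinite dimensions}, arXiv:2510.25894 (2025).

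\bibitem{DFPR} G. Da Prato, F. Flandoli, E. Priola, M. R\"ockner, \emph{Strong uniqueness for stochastic evolution equations in Hilbert spaces perturbed by a bounded measurable drift}, Ann. Probab. 41 (2013); arXiv:1109.0363.

\bibitem{DZ02} G. Da Prato, J. Zabczyk, \emph{Second Order Partial Differential Equations in Hilbert Spaces}, Cambridge University Press, 2002.

\bibitem{DZ14} G. Da Prato, J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.

\bibitem{FGS} G. Fabbri, F. Gozzi, A. \'Swi\c{e}ch, \emph{Stochastic Optimal Control in Infinite Dimension}, Springer, 2017.

\bibitem{FG17} S. Federico, F. Gozzi, \emph{Mild solutions of semilinear elliptic equations in Hilbert spaces}, J. Differential Equations 262 (2017); arXiv:1604.00793.

\bibitem{FG18} S. Federico, F. Gozzi, \emph{Verification theorems for stochastic optimal control problems in Hilbert spaces by means of a generalized Dynkin formula}, Ann. Appl. Probab. 28 (2018); arXiv:1702.05642.

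\bibitem{GM17} F. Gozzi, F. Masiero, \emph{Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing}, SIAM J. Control Optim. 55 (2017); arXiv:1607.06502.

\bibitem{GM21} F. Gozzi, F. Masiero, \emph{Stochastic control problems with unbounded control operators: solutions through generalized derivatives}, arXiv:2107.04305.

\bibitem{GM23} F. Gozzi, F. Masiero, \emph{Lifting partial smoothing to solve HJB equations and stochastic control problems}, arXiv:2306.06016.

\bibitem{Manca} L. Manca, \emph{Differentiable perturbations of Ornstein-Uhlenbeck operators}, arXiv:0705.3126.

\end{thebibliography}

\end{document}
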